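\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Df}{\mathfrak{D}}
\newcommand{\Dfi}{\mathfrak{D}_{<}}
\newcommand{\Dfb}{\partial_T\mathfrak{D}}
\newcommand{\Pf}{\mathfrak{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Oc}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionA}{Assumption A}

\title{A Short Proof of the Value Expansion\\ for Small Price Impact}
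\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moreau, Muhle-Karbe, and Soner determined the leading-order utility loss caused by small linear price impact in a Markovian market with several risky assets. We give a short proof of their expansion under their hypotheses: a regular frictionless solution, the dynamic programming equation with price impact, a locally uniform bound on the rescaled loss, and existence and comparison for the limiting linear equation. One explicit family of test functions yields the limiting equation, its terminal condition, and the dependence on the initial portfolio. The proof needs no fast variable, no remainder estimates, and no comparison principle for an Eikonal equation.
\end{abstract}

\section{Introduction}

An investor who rebalances a large portfolio quickly receives poor execution prices. One who rebalances slowly holds the wrong position in the meantime.

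For price impact linear in the trading rate, this tradeoff has been studied with specific dynamics and preferences in \cite{GP,AL,GW}. Moreau, Muhle-Karbe, and Soner \cite{MMS} treat general utilities and Markovian dynamics in the limit of small impact. The present paper gives a short proof of their main theorem.

To describe it, let $v^0(\zeta)$ and $\theta^0(\zeta)$ be the frictionless value and optimal portfolio, where $\zeta$ collects time, prices, factors, and wealth $x$. Let $v^\lambda(\zeta,\vartheta)$ be the value with impact matrix $\lambda\Lambda(\zeta)$ and initial portfolio $\vartheta$. Suppose that $v^0$ and $\theta^0$ are $C^{1,2}$ with $\partial_xv^0>0>\partial_{xx}v^0$, that $v^\lambda$ is a viscosity solution of its dynamic programming equation, and that $v^0-v^\lambda=O(\lambda^{1/2})$ locally uniformly. Suppose also that the linear ``second corrector equation'' has a solution $u$ and satisfies comparison. Then \cite[Theorem~4.3]{MMS} states that, locally uniformly as $\lambda\downarrow0$,
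\begin{equation}\label{eq:intro}
\bar u^\lambda(\zeta,\vartheta):=\frac{v^0(\zeta)-v^\lambda(\zeta,\vartheta)}{\lambda^{1/2}}
\longrightarrow u(\zeta)+\xi^\top k_2(\zeta)\xi,
\qquad \xi=\vartheta-\theta^0(\zeta),
\end{equation}
for an explicit positive definite matrix $k_2$. The first term is the cost of following a moving target, and the second is the cost of reaching it from the initial position.

The original proof identifies the two terms separately. For the first, it introduces the fast variable $\xi/\lambda^{1/4}$, expands the equation, estimates the remainders, and bounds the fast variable at the test points. This takes different constructions for the subsolution property, the supersolution property, and the terminal condition. For the second term, it derives an Eikonal equation in $\vartheta$ and proves a comparison principle for it. Later viscosity proofs for other impact models \cite{EMK,BCE} use similar steps; see Section~\ref{sec:lit}.

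We obtain both terms from one inequality. The loss $\bar u^\lambda$ satisfies the exact equation
\[
\lambda^{1/2}\Lc^\vartheta\bar u^\lambda
=\frac{(D_\vartheta\bar u^\lambda)^\top\Lambda^{-1}D_\vartheta\bar u^\lambda}{4(\partial_xv^0-\lambda^{1/2}\partial_x\bar u^\lambda)}-\xi^\top N\xi,
\]
where $\Lc^\vartheta$ is the generator of the state for the fixed portfolio $\vartheta$, and $N$ is positive definite. For $\lambda=0$, the form $\xi^\top k_2\xi$ makes the right-hand side vanish. We test with $\phi=\varphi(\zeta)+g(\xi)$, where $g$ is steeper than this form for the upper bound and flatter for the lower bound. At the test points, the equation then gives
\begin{equation}\label{eq:idea}
\pm\lambda^{1/2}\Lc^\vartheta\phi\ge\gamma|\xi|^2
\end{equation}
for some $\gamma>0$. As $\phi$ does not depend on $\lambda$, this forces the test points onto the frictionless target, which identifies the dependence on $\vartheta$. It also gives $\pm\Lc^\vartheta\phi\ge0$, which on the target leads to the second corrector equation. A single rational function, \eqref{eq:f} below, provides $g$ for both bounds and keeps the test points in a compact set.

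Section~\ref{sec:model} recalls the model, and Section~\ref{sec:dpe} the equations associated with it. The theorem is stated in Section~\ref{sec:main}. Section~\ref{sec:lit} compares our argument with earlier ones and records the ideas taken from them. The proof occupies Section~\ref{sec:proof}.

\paragraph{Notation}
We write $D$ and $D^2$ for the gradient and Hessian in the spatial variables $(s,y,x)$, and $D_\vartheta$ for the gradient in the portfolio. A function is $C^{1,2}$ if it has one time derivative and two derivatives in the other variables, all continuous up to $t=0$ and $t=T$. Neighborhoods and local extrema are relative to the domain at hand. The lower and upper semicontinuous envelopes of $v^\lambda$ are $v^\lambda_*$ and $v^{\lambda*}$.

\section{Model}\label{sec:model}

The model and its notation are taken from \cite[Section~2]{MMS}.

\subsection{Prices and Price Impact}

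There is a safe asset with price one. The quotes $S$ of $d$ risky assets and a factor $Y$ with values in an open set $\mathcal Y\subset\R^m$ are driven by a multidimensional Brownian motion $W$:
\[
dS_r=\mu_S(r,S_r,Y_r)\,dr+\sigma_S(r,S_r,Y_r)\,dW_r,\qquad
dY_r=\mu_Y(r,Y_r)\,dr+\sigma_Y(r,Y_r)\,dW_r.
\]
The coefficients are continuous, and Lipschitz in $(s,y)$. The matrix $\sigma_S\sigma_S^\top$ is positive definite. An investor who changes her portfolio $\theta$ at the rate $\dot\theta$ has wealth
\[
dX_r=\theta_r^\top dS_r-\lambda\,\dot\theta_r^\top\Lambda(r,S_r,Y_r,X_r)\dot\theta_r\,dr.
\]
Here $\lambda>0$ is small, and $\Lambda$ is a continuous function with values in the symmetric positive definite matrices. We set
\begin{equation}\label{eq:G}
G:=\Lambda^{1/2}\big(\Lambda^{-1/2}\sigma_S\sigma_S^\top\Lambda^{-1/2}\big)^{1/2}\Lambda^{1/2},
\qquad\text{so that}\qquad G\Lambda^{-1}G=\sigma_S\sigma_S^\top.
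\end{equation}

\subsection{Preferences and Liquidation}

The utility function $U$ is nondecreasing. On the interior $I$ of its effective domain it is smooth and strictly concave. With $\Oc:=(0,\infty)^d\times\mathcal Y\times I$, the state $\zeta=(t,s,y,x)$ ranges over
\[
\Df:=\Dfi\cup\Dfb,\qquad \Dfi:=[0,T)\times\Oc,\qquad \Dfb:=\{T\}\times\Oc.
\]
The only property of $\Oc$ that we use is that it is open.

The frictionless value $v^0(\zeta)$ is the supremum of $\E[U(X_T)]$ over admissible portfolios when $dX_r=\theta_r^\top dS_r$. With price impact, the terminal deviation from the frictionless target $\theta^0$ (see Section~\ref{sec:frictionless}) is penalized through
\[
\Pf(\zeta,\vartheta):=\frac{(\vartheta-\theta^0(\zeta))^\top G(\zeta)(\vartheta-\theta^0(\zeta))}{\sqrt{-2U'(x)/U''(x)}}.
\]
For the initial state $\zeta$ and initial portfolio $\vartheta\in\R^d$, the value is
\[
v^\lambda(\zeta,\vartheta):=\sup_{\dot\theta}\E\Big[U(X_T)-\lambda^{1/2}U'(X_T)\,\Pf(T,S_T,Y_T,X_T,\theta_T)\Big].
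\]
The admissible controls in both problems are those of \cite[Sections~2.3 and~3.1]{MMS}. Beyond the equations of the next section, we only need that
\begin{equation}\label{eq:order}
v^\lambda\le v^0.
\end{equation}
This holds because the frictionless investor can take the same positions without paying the costs or the penalty.

\section{Dynamic Programming and Corrector Equations}\label{sec:dpe}

In this section, $v^0$ and $\theta^0$ are $C^{1,2}$ and $\partial_xv^0>0>\partial_{xx}v^0$, as required in (A1) below.

\subsection{The Frictionless Case}\label{sec:frictionless}

For a fixed portfolio $\vartheta$, the state has the generator
\[
\Lc^\vartheta\psi:=\partial_t\psi+\mu_\vartheta\cdot D\psi+\tfrac12\Tr\big[\sigma_\vartheta\sigma_\vartheta^\top D^2\psi\big],
\qquad
\mu_\vartheta:=\begin{pmatrix}\mu_S\\ \mu_Y\\ \vartheta^\top\mu_S\end{pmatrix},\quad
\sigma_\vartheta:=\begin{pmatrix}\sigma_S\\ \sigma_Y\\ \vartheta^\top\sigma_S\end{pmatrix}.
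\]
The map $\vartheta\mapsto\Lc^\vartheta v^0(\zeta)$ is a quadratic polynomial with leading part $-\vartheta^\top N(\zeta)\vartheta$, where
\[
N:=-\tfrac12\,\partial_{xx}v^0\,\sigma_S\sigma_S^\top
\]
is positive definite. Its maximizer is the frictionless target $\theta^0(\zeta)$. The classical dynamic programming equation \cite{FS} says that its maximum is zero.\footnote{This also follows from the hypotheses of Theorem~\ref{thm:main}; see Remark~\ref{rem:hjb}.} Hence
\begin{equation}\label{eq:hjb0}
\Lc^\vartheta v^0(\zeta)=-\xi^\top N(\zeta)\xi,\qquad \xi=\vartheta-\theta^0(\zeta),
\end{equation}
on $\Dfi\times\R^d$ and, by continuity, on $\Df\times\R^d$. By definition, $v^0=U$ on $\Dfb$.

\subsection{The Case with Price Impact}

As in \cite[Assumption~3.3]{MMS}, the dynamic programming equation with frictions is a hypothesis.

\begin{assumption}\label{ass:dpe}
For each $\lambda>0$, the function $v^\lambda$ is a locally bounded, possibly discontinuous, viscosity solution of
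\[
-(\Lc^\vartheta+\Hc^\lambda)v^\lambda=0\quad\text{on }\Dfi\times\R^d,
\qquad
v^\lambda=U-\lambda^{1/2}U'\Pf\quad\text{on }\Dfb\times\R^d,
\]
where $\Hc^\lambda\psi:=\sup_{\nu\in\R^d}\{\nu\cdot D_\vartheta\psi-\lambda\,\nu^\top\Lambda\nu\,\partial_x\psi\}$.
\end{assumption}

We use only the following consequence. Let $\psi$ be $C^{1,2}$ near a point of $\Df\times\R^d$ at which $\partial_x\psi>0$ and $v^\lambda_*-\psi$ has a local minimum. Then, at this point,
\begin{equation}\label{eq:visc}
\Big(t=T\ \text{ and }\ v^\lambda_*\ge U-\lambda^{1/2}U'\Pf\Big)
\qquad\text{or}\qquad
\Lc^\vartheta\psi+\frac{(D_\vartheta\psi)^\top\Lambda^{-1}D_\vartheta\psi}{4\lambda\,\partial_x\psi}\le0.
\end{equation}
At a local maximum of $v^{\lambda*}-\psi$, the same holds with $v^{\lambda*}$ in place of $v^\lambda_*$ and both inequalities in \eqref{eq:visc} reversed. This is so whether the terminal condition is imposed on the envelopes or only in the relaxed sense of \cite[Definition~7.4]{CIL}.

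\subsection{The Corrector Equations}

Let $R:=-\partial_xv^0/\partial_{xx}v^0$ be the indirect risk tolerance. The local quadratic variation of the target is $c_{\theta^0}:=(D\theta^0)^\top\sigma_{\theta^0}\sigma_{\theta^0}^\top D\theta^0$, where the columns of $D\theta^0$ are the gradients of the components of $\theta^0$. Define
\[
k_2:=\frac{\partial_xv^0}{\sqrt{2R}}\,G,\qquad
\varpi(\zeta,\xi):=\xi^\top k_2(\zeta)\xi,\qquad
a:=\Tr[c_{\theta^0}k_2].
\]
The matrix $k_2$ is continuous, symmetric, and positive definite. By \eqref{eq:G},
\begin{equation}\label{eq:riccati}
k_2\Lambda^{-1}k_2=\frac{(\partial_xv^0)^2}{2R}\,\sigma_S\sigma_S^\top=\partial_xv^0\,N.
\end{equation}
In the terminology of \cite{MMS}, this says that $(a,\varpi)$ solves the \emph{first corrector equation}. As $v^0=U$ on $\Dfb$, we also have
\begin{equation}\label{eq:penalty}
U'(x)\Pf(\zeta,\vartheta)=\varpi(\zeta,\vartheta-\theta^0(\zeta))\quad\text{on }\Dfb\times\R^d.
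\end{equation}
The \emph{second corrector equation} is
\begin{equation}\label{eq:second}
-\Lc^{\theta^0}u=a\quad\text{on }\Dfi,\qquad u=0\quad\text{on }\Dfb.
\end{equation}

\section{Main Result}\label{sec:main}

The rescaled loss $\bar u^\lambda=(v^0-v^\lambda)/\lambda^{1/2}$ is nonnegative by \eqref{eq:order}. Its relaxed semilimits on $\Df\times\R^d$ are
\begin{equation}\label{eq:semilimits}
\bar u^*(\zeta,\vartheta):=\limsup_{\lambda\downarrow0,\ (\zeta',\vartheta')\to(\zeta,\vartheta)}\bar u^\lambda(\zeta',\vartheta'),
\qquad
\bar u_*(\zeta,\vartheta):=\liminf_{\lambda\downarrow0,\ (\zeta',\vartheta')\to(\zeta,\vartheta)}\bar u^\lambda(\zeta',\vartheta').
\end{equation}
The following conditions are Assumption~A of \cite{MMS}.

\begin{assumptionA}\leavevmode
\begin{enumerate}[label=(A\arabic*)]
\item (Regularity) On $\Df$, the functions $v^0$ and $\theta^0$ are $C^{1,2}$, and $\partial_xv^0>0>\partial_{xx}v^0$.
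\item (Local bound) Each point of $\Df\times\R^d$ has a neighborhood on which $\bar u^\lambda$ is bounded uniformly over all sufficiently small $\lambda$.
\item (Comparison) Equation \eqref{eq:second} has a viscosity solution $u$. The functions $u$, $\bar u^*(\cdot,\theta^0(\cdot))$, and $\bar u_*(\cdot,\theta^0(\cdot))$ belong to a class within which every upper semicontinuous subsolution of \eqref{eq:second} lies below every lower semicontinuous supersolution.
\end{enumerate}
\end{assumptionA}

\begin{theorem}[Expansion of the Value Function, {\cite[Theorem~4.3]{MMS}}]\label{thm:main}
Under Assumptions~\ref{ass:dpe} and~{\rm A},
\[
v^\lambda(\zeta,\vartheta)=v^0(\zeta)-\lambda^{1/2}\Big(u(\zeta)+\varpi\big(\zeta,\vartheta-\theta^0(\zeta)\big)\Big)+o(\lambda^{1/2})
\]
as $\lambda\downarrow0$, locally uniformly on $\Df\times\R^d$.
\end{theorem}

\begin{remark}
In \cite{MMS}, the functions $\sigma_S$ and $\Lambda$ are also assumed to be $C^{1,2}$, and the proof differentiates $k_2$, which contains $\partial_{xx}v^0$. Remark~2.1 there suggests mollification to weaken the condition on $\sigma_S$. We freeze $k_2$ at a point, so its continuity is enough. The regularity in (A1) is still needed.
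\end{remark}

\begin{remark}
Sections~7 and~8 of \cite{MMS} give sufficient conditions for Assumption~A. Under those conditions, they deduce from Theorem~\ref{thm:main} that an explicit trading rate is asymptotically optimal. We do not revisit these verification arguments.
\end{remark}

\section{Connections to Earlier Work}\label{sec:lit}

\subsection{Connections to Other Proofs}

The closest work is the original proof in \cite[Section~6]{MMS}. Its remainder estimate \cite[Lemma~6.1]{MMS} is replaced here by a substitution, in which nothing is expanded. Its subsolution and supersolution arguments \cite[Propositions~6.3 and~6.4]{MMS} have five and six steps, largely devoted to constructing test points and bounding the fast variable there. We need only the sign of the terms containing that variable, and Proposition~\ref{prop:key} covers both cases. The terminal condition \cite[Proposition~6.5]{MMS} and the Eikonal analysis \cite[Section~6.4]{MMS} are both replaced by Corollary~\ref{cor:M}, which applies the same proposition to a quadratic test function.

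Ekren and Muhle-Karbe \cite{EMK} add transient impact, for mean-variance preferences. They also treat the second corrector equation and the dependence on the initial state in separate steps. Bayraktar, Cay\'e, and Ekren \cite{BCE} study nonlinear impact, using remainder estimates and separate subsolution, supersolution, and terminal arguments. These models have difficulties of their own, and we make no claim about them. Cay\'e, Herdegen, and Muhle-Karbe \cite{CHMK} use convex duality and probabilistic estimates instead. This allows non-Markovian dynamics, but their result is for exponential utility and one risky asset.

\subsection{Connections to the Viscosity Literature}

Relaxed semilimits are due to Barles and Perthame \cite{BP}, and the addition of a corrector to the test function is due to Evans \cite{Evans}. Soner and Touzi \cite{ST} brought these tools to small trading costs. Multiplying the corrector by a factor close to one is a device of \cite{ST,PST,MMS}. For the lower bound, \cite{PST,MMS} also cut the corrector off slowly and use the nonnegativity of the loss. A similar factor produces strict subsolutions in Ishii's uniqueness proof for Eikonal equations \cite{Ishii}. Nguyen and Siconolfi \cite{NS} control an unbounded fast variable with coercive solutions and bounded subsolutions of the cell problem. Slightly perturbed quadratic forms near a nondegenerate minimum are familiar from vanishing viscosity problems; see \cite[Appendix~B]{MNT} for a recent instance.

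Our contribution is to combine the factor, the cutoff, and the localization in one function, and to maximize over the portfolio before testing in the other variables. A single argument then identifies the whole limit.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Assumptions~\ref{ass:dpe} and~A are in force. We prove the upper and lower bounds together: in each statement, take either all upper signs or all lower signs. Let $\bar u^\lambda_+$ and $\bar u^\lambda_-$ be the upper and lower semicontinuous envelopes of $\bar u^\lambda$, and set
\[
\bar u_+:=\bar u^*,\qquad \bar u_-:=\bar u_*,\qquad u_\pm(\zeta):=\bar u_\pm(\zeta,\theta^0(\zeta)).
\]
The functions $\pm\bar u^\lambda_\pm$, $\pm\bar u_\pm$, and $\pm u_\pm$ are finite and upper semicontinuous. The semilimit $\bar u_\pm$ does not change if $\bar u^\lambda$ is replaced by $\bar u^\lambda_\pm$ in \eqref{eq:semilimits}.

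We shall show that $u_+$ is a subsolution and $u_-$ a supersolution of \eqref{eq:second}, and that
\begin{equation}\label{eq:sandwich}
u_-(\zeta)+\varpi(\zeta,\xi)\le\bar u_-(\zeta,\theta^0(\zeta)+\xi)\le\bar u_+(\zeta,\theta^0(\zeta)+\xi)\le u_+(\zeta)+\varpi(\zeta,\xi)
\end{equation}
for all $(\zeta,\xi)\in\Df\times\R^d$. The theorem will then follow from (A3).

\subsection{The Equation for the Loss}

\begin{lemma}\label{lem:loss}
Let $\phi$ be $C^{1,2}$ near a point $(\zeta,\vartheta)\in\Df\times\R^d$ at which $\pm(\bar u^\lambda_\pm-\phi)$ has a local maximum and $\partial_xv^0>\lambda^{1/2}\partial_x\phi$. Set $\xi:=\vartheta-\theta^0(\zeta)$. Then at least one of the following holds at this point:
\begin{gather}
t=T\quad\text{and}\quad\pm\big(\bar u^\lambda_\pm-\xi^\top k_2\xi\big)\le0,\label{eq:altT}\\
\pm\lambda^{1/2}\Lc^\vartheta\phi\ge\pm\left(\frac{(D_\vartheta\phi)^\top\Lambda^{-1}D_\vartheta\phi}{4(\partial_xv^0-\lambda^{1/2}\partial_x\phi)}-\xi^\top N\xi\right).\label{eq:altPDE}
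\end{gather}
\end{lemma}

\begin{proof}
Put $\psi:=v^0-\lambda^{1/2}\phi$. The point is a local minimum of $v^\lambda_*-\psi$ for the upper sign, and a local maximum of $v^{\lambda*}-\psi$ for the lower sign. Insert $\psi$ into \eqref{eq:visc} or its reverse, and use \eqref{eq:penalty} and \eqref{eq:hjb0}.
\end{proof}

\subsection{The Test Functions}

Fix $\zeta_o\in\Df$ and $\delta$ with $0<|\delta|<1$. From now on, $\pm$ is the sign of $\delta$. For $p\ge0$ with $\delta p<1$, define
\begin{equation}\label{eq:f}
f_\delta(p):=(1+\delta)\,p\,\frac{1+\delta p}{1-\delta p},
\qquad\text{so that}\qquad
f_\delta'(p)=(1+\delta)\left(\frac{2}{(1-\delta p)^2}-1\right).
\end{equation}
The last bracket is at least $1$ if $\delta>0$, and lies in $(-1,1]$ if $\delta<0$. As $f_\delta(0)=0$, it follows that
\begin{equation}\label{eq:fprop}
\pm\big(f_\delta'(p)^2-(1+\delta)^2\big)\ge0,\qquad \pm\big(f_\delta(p)-(1+\delta)p\big)\ge0.
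\end{equation}
Set
\[
K:=k_2(\zeta_o),\qquad \Xi:=\{\xi\in\R^d:\delta\,\xi^\top K\xi<1\},\qquad g(\xi):=f_\delta(\xi^\top K\xi)\quad\text{for }\xi\in\Xi.
\]
If $\delta>0$, then $\Xi$ is a bounded open ellipsoid and $g\to+\infty$ at its boundary. If $\delta<0$, then $\Xi=\R^d$ and $g\to-\infty$ at infinity. In both cases $g$ is smooth, and $\pm g$ has compact sublevel sets in $\Xi$.

Let $\Vc$ be the set of points of $\Df$ at which both matrices
\begin{equation}\label{eq:V}
\pm\big((1+\delta)K-k_2\big)
\qquad\text{and}\qquad
\Gamma:=\pm\left(\frac{(1+\delta)^2K\Lambda^{-1}K}{\partial_xv^0}-N\right)
\end{equation}
are positive definite. By \eqref{eq:riccati}, their values at $\zeta_o$ are $|\delta|K$ and $|\delta|(2+\delta)N(\zeta_o)$. Thus $\Vc$ is an open neighborhood of $\zeta_o$ in $\Df$.

For $(\zeta,\xi)\in\Df\times\Xi$, define
\begin{gather*}
\Phi^\lambda(\zeta,\xi):=\pm\big(\bar u^\lambda_\pm(\zeta,\theta^0(\zeta)+\xi)-g(\xi)\big),\qquad
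\Phi(\zeta,\xi):=\pm\big(\bar u_\pm(\zeta,\theta^0(\zeta)+\xi)-g(\xi)\big),\\
M(\zeta):=\sup_{\xi\in\Xi}\Phi(\zeta,\xi)\ \ge\ \Phi(\zeta,0)=\pm u_\pm(\zeta).
\end{gather*}
The functions $\Phi^\lambda$ and $\Phi$ are upper semicontinuous, and $\Phi$ is the upper relaxed semilimit of $\Phi^\lambda$. For each compact $B\subset\Df$ there is a constant $C$ such that, for all small $\lambda$,
\begin{equation}\label{eq:confine}
\Phi^\lambda\le C\mp g\quad\text{and}\quad\Phi\le C\mp g\qquad\text{on }B\times\Xi.
\end{equation}
For $\delta>0$, this follows from (A2) by a finite covering, because $\Xi$ is bounded. For $\delta<0$, it holds with $C=0$, because $\bar u^\lambda\ge0$.

By \eqref{eq:confine}, the superlevel sets of $\Phi$ in $B\times\Xi$ are compact. The supremum defining $M$ is therefore finite and attained. The superlevel sets of $M$ in $B$ are the projections of those of $\Phi$, so $M$ is upper semicontinuous.

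\subsection{The Key Estimate}

\begin{proposition}\label{prop:key}
Let $\varphi$ be $C^{1,2}$ near a point $\hat\zeta\in\Vc$ at which $M-\varphi$ has a local maximum. Then at least one of the following holds:
\begin{enumerate}[label={\rm(\roman*)}]
\item $\hat\zeta\in\Dfb$ and $M(\hat\zeta)\le0$;
\item $M(\hat\zeta)=\pm u_\pm(\hat\zeta)$ and $\big(\Lc^{\theta^0}\varphi\pm(1+\delta)\Tr[c_{\theta^0}K]\big)(\hat\zeta)\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: find test points.}
Adding $|\zeta-\hat\zeta|^4$ to $\varphi$ does not affect the assertion. We may thus assume that $\hat\zeta$ is the only maximizer of $M-\varphi$ on a compact neighborhood $B\subset\Vc$.

The supremum $M(\hat\zeta)$ is attained, and $\Phi$ is the upper semilimit of $\Phi^\lambda$. Hence there are $\lambda_n\downarrow0$ such that
\[
\liminf_{n\to\infty}\ \sup_{B\times\Xi}(\Phi^{\lambda_n}-\varphi)\ge(M-\varphi)(\hat\zeta).
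\]
By \eqref{eq:confine}, for large $n$ these suprema are attained at points $(\zeta_n,\xi_n)$ of a fixed compact subset of $B\times\Xi$. Pass to a subsequence along which they converge to some $(\tilde\zeta,\hat\xi)\in B\times\Xi$ and the maximal values converge. Then
\[
(M-\varphi)(\hat\zeta)\le\lim_{n\to\infty}\big(\Phi^{\lambda_n}(\zeta_n,\xi_n)-\varphi(\zeta_n)\big)
\le\Phi(\tilde\zeta,\hat\xi)-\varphi(\tilde\zeta)\le(M-\varphi)(\tilde\zeta).
\]
Therefore $\tilde\zeta=\hat\zeta$, and
\begin{equation}\label{eq:values}
\Phi^{\lambda_n}(\zeta_n,\xi_n)\longrightarrow\Phi(\hat\zeta,\hat\xi)=M(\hat\zeta).
\end{equation}
Set $\vartheta_n:=\theta^0(\zeta_n)+\xi_n$ and
\[
\phi(\zeta,\vartheta):=\pm\varphi(\zeta)+g(\vartheta-\theta^0(\zeta)).
\]
For large $n$, the point $\zeta_n$ is interior to $B$, so $(\zeta_n,\vartheta_n)$ is a local maximum of $\pm(\bar u^{\lambda_n}_\pm-\phi)$. The function $\phi$ does not depend on $n$ and is $C^{1,2}$ near the limit of these points. Along them, $\partial_xv^0-\lambda_n^{1/2}\partial_x\phi$ thus tends to $\partial_xv^0(\hat\zeta)>0$, and Lemma~\ref{lem:loss} applies for large $n$.

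\emph{Step 2: the terminal alternative.}
Suppose that \eqref{eq:altT} holds for infinitely many $n$. Then $\hat\zeta\in\Dfb$. For these $n$, the second inequality in \eqref{eq:fprop} and $\zeta_n\in\Vc$ give
\[
\Phi^{\lambda_n}(\zeta_n,\xi_n)\le\pm\big(\xi_n^\top k_2(\zeta_n)\xi_n-g(\xi_n)\big)
\le\pm\,\xi_n^\top\big(k_2(\zeta_n)-(1+\delta)K\big)\xi_n\le0.
\]
Together with \eqref{eq:values}, this proves (i).

\emph{Step 3: the differential alternative.}
Otherwise, \eqref{eq:altPDE} holds for all large $n$. We have $D_\vartheta\phi=2f_\delta'(\xi^\top K\xi)K\xi$, so the first inequality in \eqref{eq:fprop} yields
\[
\pm\lambda_n^{1/2}\Lc^{\vartheta_n}\phi(\zeta_n,\vartheta_n)\ge\xi_n^\top\Gamma_n\xi_n,
\qquad
\Gamma_n:=\pm\left(\frac{(1+\delta)^2K\Lambda^{-1}K}{\partial_xv^0-\lambda_n^{1/2}\partial_x\phi}-N\right)(\zeta_n,\vartheta_n).
\]
The matrices $\Gamma_n$ converge to the positive definite matrix $\Gamma(\hat\zeta)$ of \eqref{eq:V}. Hence there is $\gamma>0$ such that, for large $n$,
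\begin{equation}\label{eq:key}
\pm\lambda_n^{1/2}\Lc^{\vartheta_n}\phi(\zeta_n,\vartheta_n)\ge\gamma|\xi_n|^2.
\end{equation}
The left-hand side tends to zero, so $\hat\xi=0$. By \eqref{eq:values}, $M(\hat\zeta)=\Phi(\hat\zeta,0)=\pm u_\pm(\hat\zeta)$.

Inequality \eqref{eq:key} also gives $\pm\Lc^{\vartheta_n}\phi(\zeta_n,\vartheta_n)\ge0$. In the limit, $\pm\Lc^\vartheta\phi\ge0$ at $(\hat\zeta,\theta^0(\hat\zeta))$. At the origin, $g$ has gradient zero and Hessian $2(1+\delta)K$. The chain rule therefore shows that, at $(\hat\zeta,\theta^0(\hat\zeta))$,
\[
\pm\Lc^\vartheta\phi=\Lc^{\theta^0}\varphi\pm(1+\delta)\Tr[c_{\theta^0}K].
\]
This proves (ii).
\end{proof}

\begin{corollary}\label{cor:M}
We have $M=\pm u_\pm$ on $\Vc\cap\Dfi$, and $M\le0$ on $\Vc\cap\Dfb$.
\end{corollary}

\begin{proof}
Fix $\zeta'\in\Vc$ and a compact neighborhood $B\subset\Vc$ of $\zeta'$. For $j\ge1$, let
\[
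\varphi_j(\zeta):=j|\zeta-\zeta'|^2+b_j(T-t).
\]
If $\zeta'\in\Dfi$, take $b_j=0$. If $\zeta'\in\Dfb$, take $b_j\ge0$ so large that $\Lc^{\theta^0}\varphi_j\pm(1+\delta)\Tr[c_{\theta^0}K]<0$ on $B$; this is possible because $\Lc^{\theta^0}(T-t)=-1$. Let $\hat\zeta_j$ maximize $M-\varphi_j$ on $B$. In both cases $\varphi_j(\zeta')=0$, so
\[
M(\zeta')+j|\hat\zeta_j-\zeta'|^2\le M(\hat\zeta_j)\le\max_BM.
\]
Thus $\hat\zeta_j\to\zeta'$, and Proposition~\ref{prop:key} applies at $\hat\zeta_j$ for large $j$.

If $\zeta'\in\Dfb$, the choice of $b_j$ excludes (ii). Hence $M(\zeta')\le M(\hat\zeta_j)\le0$. If $\zeta'\in\Dfi$, then (i) is excluded for large $j$. By (ii) and upper semicontinuity,
\[
M(\zeta')\le\limsup_{j\to\infty}\big(\pm u_\pm(\hat\zeta_j)\big)\le\pm u_\pm(\zeta')\le M(\zeta').\qedhere
\]
\end{proof}

\subsection{Identification of the Limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
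The point $\zeta_o\in\Df$ and the parameter $\delta$ above were arbitrary, and $u_\pm$ depends on neither.

\emph{Step 1: the terminal condition.}
For $\zeta_o\in\Dfb$, Corollary~\ref{cor:M} gives $\pm u_\pm(\zeta_o)\le M(\zeta_o)\le0$. As $0\le u_-\le u_+$, we obtain $u_+(\zeta_o)=u_-(\zeta_o)=0$, and then $M(\zeta_o)=0$.

\emph{Step 2: the dependence on the portfolio.}
By Step~1 and Corollary~\ref{cor:M}, we have $M(\zeta_o)=\pm u_\pm(\zeta_o)$ for every choice of $\zeta_o\in\Df$. Any given $\xi\in\R^d$ lies in $\Xi$ once $|\delta|$ is small. The definition of $M$ then gives
\[
\pm\Big(\bar u_\pm(\zeta_o,\theta^0(\zeta_o)+\xi)-f_\delta\big(\varpi(\zeta_o,\xi)\big)\Big)\le\pm u_\pm(\zeta_o).
\]
Let $\delta\to0$ from either side. Since $f_\delta(p)\to p$, this proves \eqref{eq:sandwich}.

\emph{Step 3: the second corrector equation.}
Let $\chi$ be $C^{1,2}$, and suppose that $\pm(u_\pm-\chi)$ has a local maximum at $\zeta_o\in\Dfi$. By Corollary~\ref{cor:M}, $M=\pm u_\pm$ near $\zeta_o$. Proposition~\ref{prop:key} with $\varphi=\pm\chi$ and $\hat\zeta=\zeta_o$ therefore yields
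\[
\pm\big(\Lc^{\theta^0}\chi+(1+\delta)a\big)(\zeta_o)\ge0.
\]
Let $\delta\to0$ from either side. Together with Step~1, this shows that $u_+$ is a viscosity subsolution and $u_-$ a viscosity supersolution of \eqref{eq:second}.

\emph{Step 4: convergence.}
By (A3), $u_+\le u\le u_-$. Hence \eqref{eq:sandwich} shows that both $\bar u^*$ and $\bar u_*$ equal
\[
\ell(\zeta,\vartheta):=u(\zeta)+\varpi(\zeta,\vartheta-\theta^0(\zeta)).
\]
In particular, $\ell$ is continuous. If $\lambda_n\downarrow0$ and $z_n\to z$ in $\Df\times\R^d$, then $\bar u^{\lambda_n}(z_n)$ and $\ell(z_n)$ both tend to $\ell(z)$. Thus $\bar u^\lambda\to\ell$ uniformly on compact sets.
\end{proof}

\begin{remark}\label{rem:hjb}
In \eqref{eq:hjb0} we used the classical fact that the continuous function $e:=\max_\vartheta\Lc^\vartheta v^0$ vanishes. The argument above also proves this. Without it, one has $\Lc^\vartheta v^0=e-\xi^\top N\xi$, and the right-hand sides of \eqref{eq:altPDE} and \eqref{eq:key} gain the term $\pm e$. Letting $n\to\infty$ in \eqref{eq:key} gives $\pm e(\hat\zeta)\le0$ whenever $M-\varphi$ has a local maximum at $\hat\zeta\in\Vc\cap\Dfi$. For $\zeta'=\zeta_o\in\Dfi$, the points $\hat\zeta_j$ constructed in the proof of Corollary~\ref{cor:M} are eventually of this kind and converge to $\zeta_o$. So $\pm e(\zeta_o)\le0$ for both signs, that is, $e=0$.
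\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{AL} R.~Almgren and T.~M. Li. Option hedging with smooth market impact. \emph{Market Microstructure and Liquidity}, 2(1), 2016.

\bibitem{BP} G.~Barles and B.~Perthame. Discontinuous solutions of deterministic optimal stopping time problems. \emph{RAIRO Mod\'el. Math. Anal. Num\'er.}, 21(4):557--579, 1987.

\bibitem{BCE} E.~Bayraktar, T.~Cay\'e, and I.~Ekren. Asymptotics for small nonlinear price impact: a PDE approach to the multidimensional case. \emph{Math. Finance}, 31(1):36--108, 2021. arXiv:1811.06650.

\bibitem{CHMK} T.~Cay\'e, M.~Herdegen, and J.~Muhle-Karbe. Trading with small nonlinear price impact. \emph{Ann. Appl. Probab.}, 30(2):706--746, 2020.

\bibitem{CIL} M.~G. Crandall, H.~Ishii, and P.-L. Lions. User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27(1):1--67, 1992.

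\bibitem{EMK} I.~Ekren and J.~Muhle-Karbe. Portfolio choice with small temporary and transient price impact. \emph{Math. Finance}, 29(4):1066--1115, 2019. arXiv:1705.00672.

\bibitem{Evans} L.~C. Evans. The perturbed test function method for viscosity solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 111:359--375, 1989.

\bibitem{FS} W.~H. Fleming and H.~M. Soner. \emph{Controlled Markov Processes and Viscosity Solutions}. Springer, New York, second edition, 2006.

\bibitem{GP} N.~G\^arleanu and L.~H. Pedersen. Dynamic portfolio choice with frictions. \emph{J. Econom. Theory}, 165:487--516, 2016.

\bibitem{GW} P.~Guasoni and M.~Weber. Dynamic trading volume. \emph{Math. Finance}, 27(2):313--349, 2017.

\bibitem{Ishii} H.~Ishii. A simple, direct proof of uniqueness for solutions of the Hamilton--Jacobi equations of eikonal type. \emph{Proc. Amer. Math. Soc.}, 100(2):247--251, 1987.

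\bibitem{MNT} H.~Mitake, P.~Ni, and H.~V. Tran. Vanishing discount and viscosity selection problems for mechanical Hamilton--Jacobi equations. Preprint, arXiv:2609.24009, 2026.

\bibitem{MMS} L.~Moreau, J.~Muhle-Karbe, and H.~M. Soner. Trading with small price impact. \emph{Math. Finance}, 27(2):350--400, 2017. Numbering refers to arXiv:1402.5304.

\bibitem{NS} T.~Nguyen and A.~Siconolfi. Singularly perturbed control systems with noncompact fast variable. arXiv:1507.02176, 2015.

\bibitem{PST} D.~Possama\"i, H.~M. Soner, and N.~Touzi. Homogenization and asymptotics for small transaction costs: the multidimensional case. \emph{Comm. Partial Differential Equations}, 40(11):2005--2046, 2015.

\bibitem{ST} H.~M. Soner and N.~Touzi. Homogenization and asymptotics for small transaction costs. \emph{SIAM J. Control Optim.}, 51(4):2893--2921, 2013.

\end{thebibliography}

\end{document}
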